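# A SHORT PROOF OF THE ITERATION BOUNDS FOR STEEPEST DESCENT ON DISCRETE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murota bounded the number of iterations of steepest descent, under specific tie-breaking rules, for M-convex functions with bounded effective domain and for L-convex functions that are constant in the all-one direction and whose effective domain is bounded modulo that direction. We prove both theorems directly from the axioms, with ties broken arbitrarily. In each case one induction shows that the $k$th iterate is optimal within distance $k$ of the initial vector. The induction step uses one exchange inequality for M-convex functions and two submodular inequalities for L-convex functions. No perturbation, minimizer cut theorem, or local optimality criterion is needed. The local optimality criteria and the known exact iteration counts follow as corollaries.

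**Key words.** discrete convex analysis, steepest descent, exchange axiom, submodularity, M-convex function, L-convex function

**AMS subject classifications.** 90C10, 90C25, 90C27

## 1. Introduction

M-convex and L-convex functions are the two basic classes of discrete convex analysis [4]. The former generalize valuated matroids, and the latter generalize submodular set functions. Both can be minimized by moving repeatedly to a best neighboring lattice point. The two main theorems of Murota [5], Theorems 2.4 and 3.3 there, bound the number of such moves by the size of the effective domain, provided that ties are broken by prescribed rules.

For M-convex functions, the proof in [5] combines a local optimality criterion, the minimizer cut theorem of Shioura [9], and a perturbation that makes the minimizer unique. Freund, Henderson, and Shmoys [1] later showed, for an allocation problem in bike sharing, that $k$ descent steps give the best allocation within $k$ moves of the initial one. Shioura [10] extended this to M-convex functions and deduced the exact number of iterations under arbitrary tie-breaking. Minamikawa and Shioura [3] gave a shorter proof of that count by refining the minimizer cut theorem.

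For L-convex functions, the proof in [5] combines a local optimality criterion with the fact that the iterates stay below a certain minimizer. Kolmogorov and Shioura [2] improved the bound from the $\ell_1$-norm to the $\ell_\infty$-norm, and Murota and Shioura [6] determined the exact number of iterations; see also [7].

This note gives short self-contained proofs of both theorems of [5], valid for any tie-breaking. Instead of following the distance from the iterate to a global minimizer, we show that the $k$th iterate minimizes the function over a set $B_k$ of radius $k$ around the initial vector. Once $B_k$ is large enough, termination and correctness follow together.

The contribution lies in the proofs, and no novelty is claimed for the bounds. The invariant is taken from [1, 10], and Lemma 2.1 below is essentially [10, Theorem 4.2]. The choice of a counterexample nearest to the current iterate is used in the proof of [1, Theorem 11]. Comparing minimizers over ordered boxes by meets and joins, as in section 3, goes back to Topkis [11]. Our observation is that, for both classes, the invariant propagates in a few lines from the defining inequalities alone. Section 4.2 compares the result with the earlier proofs.

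We use the following notation. The set $V$ is finite, with $n=|V|\ge 2$. For $X\subseteq V$, $\chi_X\in\{0,1\}^V$ is its characteristic vector, and we write $\chi_u=\chi_{\{u\}}$ and $\mathbf 1=\chi_V$. Functions map $\mathbf Z^V$ to $\mathbf R\cup\{+\infty\}$, and the effective domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is assumed nonempty. One evaluation of $f$ takes time at most $F_f$. As in [5], an *iteration* is an update of the current vector, that is, an execution of step S3 below. Step S1 is executed once more than S3, so a domain size of zero is to be read as one in the time bounds.

## 2. M-convex function minimization

A function $f$ is *M-convex* if it has the following property.

**(M-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $y(u)>x(u)$, there is $v\in V$ with $y(v)<x(v)$ and
$$
f(x+\chi_u-\chi_v)+f(y-\chi_u+\chi_v)\le f(x)+f(y).
$$

All vectors in $\operatorname{dom}f$ have the same component sum. Otherwise, take an $\ell_1$-closest pair $x,y\in\operatorname{dom}f$ in which $y$ has the larger sum. Then (M-EXC) yields a closer such pair $x,\ y-\chi_u+\chi_v$. In particular, the size
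$$
K_f=\sup\{\|x-y\|_1\mid x,y\in\operatorname{dom}f\}
$$
is even if it is finite.

**Steepest descent for an M-convex function $f$.**

- S0: Start from a given $x\in\operatorname{dom}f$.
- S1: Choose any distinct $u,v\in V$ for which $f(x+\chi_u-\chi_v)$ is smallest.
- S2: If this value is at least $f(x)$, return $x$.
- S3: Replace $x$ by $x+\chi_u-\chi_v$ and repeat from S1.

Let $x_k$ be the vector after $k$ iterations. If the algorithm stops, continue the sequence by repeating the returned vector. Then, for every $k\ge0$,
$$
f(x_{k+1})\le f(x_k+\chi_u-\chi_v)\qquad(u,v\in V), \tag{2.1}
$$
where $u=v$ is allowed. For $y\in\operatorname{dom}f$, equality of the component sums gives
$$
d(y):=\tfrac12\|y-x_0\|_1=\sum_{w\in V}\max\{y(w)-x_0(w),\,0\}.
$$
Put $B_k=\{y\in\operatorname{dom}f\mid d(y)\le k\}$. An iteration increases $d$ by at most one, so $x_k\in B_k$.

**Lemma 2.1.** *For an M-convex function $f$ and every $k\ge0$, the vector $x_k$ minimizes $f$ over $B_k$.*

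*Proof.* Translate so that $x_0=\mathbf 0$. The case $k=0$ holds since $B_0=\{\mathbf 0\}$. Assume that $x=x_k$ minimizes $f$ over $B_k$, and suppose that $f(y)<f(x_{k+1})$ for some $y\in B_{k+1}$. Choose such a $y$ with $\|y-x\|_1$ smallest.

Since $f(y)<f(x_{k+1})\le f(x)$, we have $y\notin B_k$. Hence $d(y)>d(x)$, and some $u$ satisfies $y(u)>\max\{x(u),0\}$. By (M-EXC) there is $v$ with $y(v)<x(v)$ such that $x'=x+\chi_u-\chi_v$ and $y'=y-\chi_u+\chi_v$ satisfy
$$
f(x')+f(y')\le f(x)+f(y)<f(x_k)+f(x_{k+1}). \tag{2.2}
$$
In particular, $x',y'\in\operatorname{dom}f$. We make two observations.

(a) *Both $f(x')$ and $f(y')$ are at least $f(x_{k+1})$.* For $x'$ this is (2.1). For $y'$ it follows from the choice of $y$, because $y'$ is closer to $x$, and $y(u)>0$ gives $d(y')\le d(y)\le k+1$.

(b) *One of $x',y'$ lies in $B_k$, and so has value at least $f(x_k)$.* If $y(v)<0$, then $d(y')=d(y)-1\le k$. Otherwise $x(v)>y(v)\ge0$, and $d(x')\le d(x)\le k$.

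Together, (a) and (b) contradict (2.2). $\square$

**Theorem 2.2.** *Let $f$ be M-convex with $K_f<\infty$. From any given vector in $\operatorname{dom}f$, and with any choices in step S1, steepest descent returns a minimizer of $f$ after at most $K_f/2$ iterations. A minimizer is thus found in $\mathrm O(F_f\,n^2K_f)$ time.*

*Proof.* For $k=K_f/2$ we have $B_k=\operatorname{dom}f$, so $x_k$ is a global minimizer by Lemma 2.1. The test in S2 succeeds at a global minimizer. Hence the algorithm makes at most $k$ iterations and returns $x_k$. Each execution of S1 needs $\mathrm O(n^2)$ evaluations and comparisons. $\square$

The lexicographic rule of [5] is one way of choosing $(u,v)$ in S1, at constant cost per pair. Theorem 2.2 therefore contains [5, Theorem 2.4].

## 3. L-convex function minimization

Write $p\wedge q$ and $p\vee q$ for the componentwise minimum and maximum. A function $g$ is *L-convex* if, for some $r\in\mathbf R$ and all $p,q\in\mathbf Z^V$,

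**(SBF)** $\quad g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$,

**(TRF)** $\quad g(p+\mathbf 1)=g(p)+r$.

A minimizer can exist only when $r=0$, and we assume this throughout, as does [5]. The size of the effective domain modulo $\mathbf 1$ is
$$
\hat K_g=\sup\{\|p-q\|_1\mid p,q\in\operatorname{dom}g,\ p(v)=q(v)\text{ for some }v\in V\}.
$$
Define $\hat K_g^\infty$ in the same way with the $\ell_\infty$-norm, so that $\hat K_g^\infty\le\hat K_g$.

**Steepest descent for an L-convex function $g$.**

- S0: Start from a given $p\in\operatorname{dom}g$.
- S1: Choose any $X\subseteq V$ for which $g(p+\chi_X)$ is smallest.
- S2: If this value is at least $g(p)$, return $p$.
- S3: Replace $p$ by $p+\chi_X$ and repeat from S1.

Let $p_k$ be the vector after $k$ iterations, again repeating the returned vector if the algorithm stops. Then, for every $k\ge0$,
$$
g(p_{k+1})\le g(p_k+\chi_X)\qquad(X\subseteq V). \tag{3.1}
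$$
In this section $B_k$ denotes the box $\{q\in\mathbf Z^V\mid p_0\le q\le p_0+k\mathbf 1\}$, which contains $p_k$.

**Lemma 3.1.** *For an L-convex function $g$ with $r=0$ and every $k\ge0$, the vector $p_k$ minimizes $g$ over $B_k$.*

*Proof.* The case $k=0$ is trivial. Assume that $p=p_k$ minimizes $g$ over $B_k$, and let $q\in B_{k+1}$. Sorting the three vectors $p$, $q$, $p+\mathbf 1$ in each coordinate produces
$$
a=p\wedge q,\qquad b=(p\vee q)\wedge(p+\mathbf 1),\qquad c=q\vee(p+\mathbf 1).
$$
Both $a$ and $c-\mathbf 1=(q-\mathbf 1)\vee p$ lie in $B_k$, so $g(a)\ge g(p)$ and $g(c)=g(c-\mathbf 1)\ge g(p)$. Also $p\le b\le p+\mathbf 1$, so $g(b)\ge g(p_{k+1})$ by (3.1). Two applications of (SBF) now give
$$
\begin{aligned}
g(p)+g(q)+g(p+\mathbf 1)&\ge g(a)+g(p\vee q)+g(p+\mathbf 1)\\
&\ge g(a)+g(b)+g(c)\ \ge\ 2g(p)+g(p_{k+1}).
\end{aligned}
$$
Since $g(p+\mathbf 1)=g(p)$ is finite, $g(q)\ge g(p_{k+1})$. $\square$

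By (SBF), step S1 minimizes the submodular set function $X\mapsto g(p+\chi_X)$. As in [5], we express the running time in terms of the routine used for this step, which is assumed to take $\mathrm O(\sigma(n))$ function evaluations and $\mathrm O(\tau(n))$ arithmetic operations.

**Theorem 3.2.** *Let $g$ be L-convex with $r=0$ and $\hat K_g<\infty$. From any given vector in $\operatorname{dom}g$, and with any choices in step S1, steepest descent returns a minimizer of $g$ after at most $\hat K_g^\infty\le\hat K_g$ iterations. A minimizer is thus found in $\mathrm O((\sigma(n)F_g+\tau(n))\hat K_g^\infty)$ time.*

*Proof.* Let $k=\hat K_g^\infty$. Any $q\in\operatorname{dom}g$ can be shifted by an integer multiple of $\mathbf 1$, without changing its value, so that $\min_v(q(v)-p_0(v))=0$. The shifted vector lies in $B_k$. By Lemma 3.1, $p_k$ is therefore a global minimizer. Hence the algorithm makes at most $k$ iterations and returns $p_k$. Each execution of S1 takes $\mathrm O(\sigma(n)F_g+\tau(n))$ time. $\square$

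Using a routine that returns the minimal minimizer $X$ in S1 gives [5, Theorem 3.3].

## 4. Discussion

### 4.1. Local optimality and exact bounds

Lemmas 2.1 and 3.1 assume neither a bounded domain nor the existence of a minimizer. This yields two further known results for M-convex $f$ and for L-convex $g$ with $r=0$.

First, start either algorithm at a vector of the effective domain that passes the test in S2. The sequence of iterates is constant, so this vector is optimal over every $B_k$. These sets cover $\operatorname{dom}f$ in section 2, and they cover $\operatorname{dom}g$ up to multiples of $\mathbf 1$ in section 3. The vector is therefore a global minimizer. This proves the local optimality criteria quoted in [5, Lemmas 2.1 and 3.1].

Second, suppose that a global minimizer exists, and let $m$ be the least index for which $B_m$ contains one. By the relevant lemma, the algorithm returns a global minimizer after some number $j\le m$ of iterations. The returned vector lies in $B_j$, so $j=m$. The number of iterations is thus exactly
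$$
\tfrac12\min\{\|x^*-x_0\|_1\mid x^*\in\arg\min f\}
$$
for M-convex functions, and exactly
$$
\min\{\|p^*-p_0\|_\infty\mid p^*\in\arg\min g,\ p^*\ge p_0\}
$$
for L-convex functions. These are the counts of [3, 10] and of [6], respectively, with the final stopping test not counted as an iteration.

### 4.2. Comparison with earlier proofs

For M-convex functions, [5] imports the local optimality criterion and the minimizer cut theorem. The latter says that some minimizer lies on the side of the steepest move in both of the coordinates that change. Its proof, written out for a wider class in [8, section 3.1], uses an exchange argument with an extremal minimizer for each coordinate, and a restriction of $f$ to a half-space to combine the two. One must then perturb $f$ and identify the perturbation with a tie-breaking rule. The route of [3] avoids perturbation, but requires a stronger cut theorem about minimizers nearest to the current vector (cf. [8, Theorem 2.14]). In [10], the statement of Lemma 2.1 is deduced from a structure theorem, Theorem 4.1 there, on the optimal solution sets for consecutive radii. Section 2 replaces these ingredients by one extremal choice and one exchange. Its only preliminary is the equality of component sums.

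For L-convex functions, the counting lemma in [5] is already short. It relies, however, on the existence of a least global minimizer above the initial vector and of a minimal minimizer in S1, and correctness needs the separately proved local optimality criterion. Lemma 3.1 is about as long as that counting lemma alone, needs none of these three facts, and gives the stronger $\ell_\infty$ bound. The argument for the exact count, as presented for a wider class in [7, section 2.3], selects a minimal nearest minimizer, proves that its farthest coordinates belong to $X$, and then treats two cases, modifying the minimizer in one of them. The proof of Lemma 3.1 involves no extremal choice and no case distinction.

## References

Theorem and section numbers for [1], [7], [8], and [10] refer to the arXiv versions.

[1] D. Freund, S. G. Henderson, and D. B. Shmoys, *Minimizing multimodular functions and allocating capacity in bike-sharing systems*, arXiv:1611.09304, 2016.

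[2] V. Kolmogorov and A. Shioura, *New algorithms for convex cost tension problem with application to computer vision*, Discrete Optim., 6 (2009), pp. 378–393.

[3] N. Minamikawa and A. Shioura, *Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems*, J. Oper. Res. Soc. Japan, 64 (2021), pp. 45–60.

[4] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[5] K. Murota, *On steepest descent algorithms for discrete convex functions*, SIAM J. Optim., 14 (2003), pp. 699–707.

[6] K. Murota and A. Shioura, *Exact bounds for steepest descent algorithms of L-convex function minimization*, Oper. Res. Lett., 42 (2014), pp. 361–366.

[7] K. Murota and A. Shioura, *Note on steepest descent algorithm for quasi L$^\natural$-convex function minimization*, arXiv:2307.11491, 2023.

[8] K. Murota and A. Shioura, *Note on minimization of quasi M$^\natural$-convex functions*, arXiv:2305.17849, 2023.

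[9] A. Shioura, *Minimization of an M-convex function*, Discrete Appl. Math., 84 (1998), pp. 215–220.

[10] A. Shioura, *M-convex function minimization under L1-distance constraint*, arXiv:1809.03126, 2018.

[11] D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., 26 (1978), pp. 305–321.
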